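# Tikhonov Functionals with Nonconvex Regression Losses: the Limits of the Continuous Representer Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a convex loss, the minimizer of the regularized expected risk is an integral of the kernel. We ask how far this property extends to arbitrary continuous regression losses $\psi(f(x)-y)\ge0$. For a universal kernel on an infinite compact set whose hypothesis space contains the constants, we give an exact answer. The property holds for all compactly supported distributions if and only if, on every bounded interval, $\mathcal L\psi+|\psi'|$ is bounded above for the generator $\mathcal L$ of some Lévy process. This class is strictly larger than the locally Lipschitz class and is not closed under sums. For every universal kernel, the Gaussian included, the Tukey-type loss $1-(1-r^2)_+^q$ has the property exactly when $q>1/2$, while $|r|^q$ fails for every $q<1$.

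## 1. Definitions

Let $X$ be an infinite compact subset of a Euclidean space. Let $\mathcal H$ be the reproducing kernel Hilbert space of a continuous kernel $K$ on $X$, and put $K_x=K(\cdot,x)$ and $\kappa=\max_x\|K_x\|$. The kernel is *universal* if $\mathcal H$ is dense in $C(X)$.

A *loss* is a continuous function $\psi:\mathbb R\to[0,\infty)$. A *distribution* is a compactly supported probability measure $\rho$ on $X\times\mathbb R$. We fix $\lambda>0$ and consider

$$J_\rho[f]=I_\rho[f]+\lambda\|f\|^2,\qquad I_\rho[f]=\int\psi(f(x)-y)\,d\rho(x,y),\qquad f\in\mathcal H .$$

Minimizers are global unless we call them local. For convex losses of at most quadratic growth, De Vito et al. (2003) proved that the minimizer satisfies

$$f=-\frac1{2\lambda}\int K_x\,\alpha(x,y)\,d\rho(x,y),\tag{1}$$

where $\alpha(x,y)$ is a subgradient of $\psi$ at $f(x)-y$.

We call $f$ *representable* if $f=\int K_x\,d\mu(x)$ for some finite signed measure $\mu$ on $X$. If $f$ is not representable, then (1) fails for every integrable $\alpha$, whatever notion of subgradient one adopts.

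Our criterion uses the following operators. For smooth $u$ put

$$D_tu(r)=\frac{u(r+t)-u(r)-tu'(r)}{t^2}\quad(t\ne0),\qquad D_0u=\tfrac12u''.$$

A *Lévy operator* is an operator of the form

$$\mathcal Lu=bu'+\int_{[-1,1]}D_tu\,d\sigma(t),$$

with $b\in\mathbb R$ and $\sigma$ a finite nonnegative measure. It acts on continuous functions in the weak sense, through the identity $\int\zeta\,D_tu\,dr=\int u\,D_{-t}\zeta\,dr$ for test functions $\zeta$. The notation

$$\mathcal L\psi+|\psi'|\le C\quad\text{on }(-R,R)\tag{2}$$

means that both inequalities $\mathcal L\psi\pm\psi'\le C$ hold there in the weak sense.

Our main results are the following.

**Theorem 1** *Let $K$ be universal and let $\mathcal H$ contain the constant function $\mathbf 1$. For a loss $\psi$ the following are equivalent.*

*(a) For every distribution $\rho$, every local minimizer of $J_\rho$ is representable.*

*(b) For every distribution $\rho$, at least one minimizer of $J_\rho$ is representable.*

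*(c) For every $R>0$, inequality (2) holds for some Lévy operator $\mathcal L$ and some constant $C$.*

*The implication (c)$\Rightarrow$(a) does not need universality, and (b)$\Rightarrow$(c) does not need $\mathbf 1\in\mathcal H$.*

Both assumptions hold for the kernels $e^{-|x-s|}$, $e^{x\cdot s}$ and $1+e^{-|x-s|^2}$. The next theorem also covers the plain Gaussian kernel. It concerns the family

$$\phi_q(r)=1-(1-r^2)_+^q,\qquad q>0,$$

which contains Tukey's biweight ($q=3$) and the truncated square loss ($q=1$). For $q<1$ its slope is unbounded near $r=\pm1$.

**Theorem 2** *Let $K$ be universal.*

1. *Let $\psi=\phi_q$ with $q>1/2$. For every distribution $\rho$ and every local minimizer $f$, the function $\alpha(x,y)=\phi_q'(f(x)-y)$ is defined $\rho$-almost everywhere, is integrable, and satisfies (1).*
2. *Let $\psi=\phi_q$ with $0<q\le1/2$, or $\psi(r)=|r|^q$ with $0<q<1$. There is a distribution whose minimizer is unique and not representable.*

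Section 2 reviews earlier work and Section 3 discusses condition (c). Section 4 collects basic facts on minimizers. Section 5 explains the argument, Section 6 contains the proofs, and Section 7 draws some consequences.

## 2. Previous work

For a finite sample the representer theorem needs no assumption on the loss (Schölkopf et al., 2001). The known necessary and sufficient conditions in that setting concern the penalty (Argyriou et al., 2009; Dinuzzo and Schölkopf, 2012).

For the expected risk, formula (1) was obtained for convex losses by Steinwart (2003) and De Vito et al. (2003, 2004). It was extended by Steinwart and Christmann (2008, Theorem 5.8) and, to Banach spaces, by Combettes et al. (2018).

Convexity can be replaced by local Lipschitz continuity, using the Leibniz rule of Clarke (1983, Theorem 2.7.2). Giner and Penot (2018) study subdifferentials of nonconvex integral functionals. The closest work we know is that of Correa et al. (2018). For general integrands they obtain formulas involving limits of subgradients at nearby points. They obtain estimates at the point itself under a Lipschitz-like condition, in which large subgradients are controlled by one fixed direction. The pure drift case $\sigma=0$ of (2) is the analogue of that idea here.

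Those are sufficient conditions. Theorem 1 identifies an additional mechanism, the jump part of $\mathcal L$, and shows that the resulting condition is also necessary.

## 3. Hypothesis

Every locally Lipschitz loss, and so every convex loss, satisfies (c) with $\mathcal L=0$. Every monotone loss satisfies it with $\mathcal Lu=\pm u'$. For an even loss the drift is of no use, as the third item below shows.

**Remark 3** *Suppose that (2) holds.*

1. *Fix a smooth even probability density $\omega$, supported in $[-1,1]$ and nonincreasing on $[0,1]$. Let $\omega_\delta=\delta^{-1}\omega(\cdot/\delta)$ and $\psi_\delta=\psi*\omega_\delta$. Since $\mathcal L$ commutes with convolution, $\mathcal L\psi_\delta+|\psi_\delta'|\le C$ pointwise on $(-R+\delta,R-\delta)$.*
2. *For any $\eta>0$ we may assume that $\sigma$ is supported in $[-\eta,\eta]$, after changing $b$ and $C$. Indeed, the remaining part of $\sigma$ contributes a multiple of $\psi'$ and a continuous function.*
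3. *If $\psi$ is even, we may assume in addition that $b=0$ and that $\sigma$ is symmetric. To see this, average (2) with its image under $r\mapsto-r$.*

We keep the notation $\psi_\delta$ throughout, and write $\Delta_tu(r)=u(r+t)+u(r-t)-2u(r)$.

## 4. Minimizers of nonconvex functionals

### 4.1 Basic facts

Put

$$\|f\|_*=\sup\{\langle f,g\rangle: g\in\mathcal H,\ \|g\|_\infty\le1\}.$$

This quantity is weakly lower semicontinuous. By the Hahn–Banach and Riesz theorems, $f$ is representable if and only if $\|f\|_*<\infty$. If $K$ is universal and the points $x_i$ are distinct, then

$$\Big\|\sum_ic_iK_{x_i}\Big\|_*=\sum_i|c_i|.\tag{3}$$

In particular the $K_{x_i}$ are then linearly independent.

The set $\{K_x:x\in X\}$ is compact, so weakly convergent sequences in $\mathcal H$ converge uniformly. Hence $J_\rho$ has a minimizer. We write $v(\rho)=\min J_\rho$. Every minimizer satisfies $\lambda\|f\|^2\le I_\rho[0]$.

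Let $Y=[-B,B]$, and let $\mathcal P$ be the compact metrizable space of probability measures on $X\times Y$ with the weak topology. For integers $N\geq1$ define

$$F_N=\{\rho\in\mathcal P:\ \text{some minimizer has }\|f\|_*\le N\},$$

$$E_N=\{\rho\in\mathcal P:\ \text{two minimizers have }\|f-\tilde f\|_\infty\ge1/N\}.$$

**Proposition 4** *The function $v$ is continuous on $\mathcal P$, and the sets $F_N$ and $E_N$ are closed.*

**Proof** Let $\rho_n\to\rho$ and let $f_n$ minimize $J_{\rho_n}$. The $f_n$ are bounded. Along any subsequence converging weakly to some $f$, and for every $g\in\mathcal H$,

$$J_\rho[f]\le\liminf J_{\rho_n}[f_n]\le\limsup J_{\rho_n}[f_n]\le J_\rho[g].$$

Thus $f$ minimizes $J_\rho$, and $v(\rho_n)\to v(\rho)$. The inequalities defining $F_N$ and $E_N$ pass to weak limits. ∎

### 4.2 Quadratic growth

The next statement is a standard consequence of Alexandrov's theorem: a finite concave function on $\mathbb R^k$ has a second order Taylor expansion at almost every point (Evans and Gariepy, 1992, Section 6.4).

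**Proposition 5** *Let $K_{z_1},\dots,K_{z_k}$ be linearly independent and let $\ell:\mathbb R^k\to[0,\infty)$ be continuous. For almost every $a\in\mathbb R^k$, the functional*

$$J^a[f]=\ell\big(f(z_1)-a_1,\dots,f(z_k)-a_k\big)+\lambda\|f\|^2$$

*satisfies $J^a[f]\ge J^a[f_0]+c\|f-f_0\|^2$ for some $f_0\in\mathcal H$, some $c>0$ and all $f\in\mathcal H$.*

**Proof** Let $A$ be $\lambda$ times the inverse Gram matrix, and put $r_j=f(z_j)-a_j$. Let $f_\perp$ be the component of $f$ orthogonal to all the $K_{z_j}$. With $P(r)=\ell(r)+r\cdot Ar$ and $p=2Aa$,

$$J^a[f]=P(r)+r\cdot p+a\cdot Aa+\lambda\|f_\perp\|^2.$$

The function $u(p)=\min_r\{P(r)+r\cdot p\}$ is finite and concave. So for almost every $a$ there are $r^0$ and $C$ with $u(p+d)\ge u(p)+r^0\cdot d-C|d|^2$ for small $d$. Since $P(r)+r\cdot(p+d)\ge u(p+d)$, we get

$$P(r)+r\cdot p-u(p)\ge(r^0-r)\cdot d-C|d|^2.$$

On any given ball, the choice $d=s(r^0-r)$ with $s>0$ small bounds the left side below by $\frac s2|r-r^0|^2$. Outside a large ball, a bound of the same form follows from $P(r)\ge r\cdot Ar$. In particular the minimum is attained at $r^0$.

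Take $f_0$ in the span of the $K_{z_j}$ with $f_0(z_j)=r^0_j+a_j$. The claim follows because $\lambda\|f-f_0\|^2=(r-r^0)\cdot A(r-r^0)+\lambda\|f_\perp\|^2$. ∎

## 5. Informal discussion

To bound $\|f\|_*$, one compares a minimizer $f$ with $f+\tau g$, where $\|g\|_\infty\le1$. If the risk rises by $O(\tau)$, the bound follows. Steep parts of the loss spoil this estimate.

We can, however, also add to $f$ a random constant with mean and variance $O(\tau)$. This costs only $O(\tau)$ in the penalty. Inequality (2) says that the random shift lowers the loss enough to pay for its steep parts. This is Lemma 6.

For the converse, Baire's theorem gives a uniform bound on $\|f\|_*$ over an open set of distributions. Since the coefficients of $f$ are the sensitivities of $v$ to the outputs, $v$ is Lipschitz in the outputs. This remains true when many inputs merge into a single point (Lemma 7). At that point the only available change of $f$ is a common shift of all residuals. The minimax theorem then produces a measure $\sigma$ on shifts, which defines $\mathcal L$ (Lemma 8).

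The threshold $1/2$ comes from an energy identity on one side (Lemma 10) and from the generator of the Cauchy process on the other (Lemma 11).

## 6. Proof

### 6.1 Sufficiency

**Lemma 6** *If $\mathbf 1\in\mathcal H$, then (c) implies (a).*

**Proof** Let $J_\rho[f+h]\ge J_\rho[f]$ whenever $\|h\|\le\eta_0$, and let $|f(x)-y|\le R_0$ on the support of $\rho$. Apply (2) with $R=R_0+4$. By Remark 3 we may assume that $\sigma$ is supported in $[-\eta,\eta]$, where $0<\eta\le1$ and $2\eta\|\mathbf 1\|<\eta_0$.

Let $S$ be the Lévy process with generator $\mathcal L$ and $S_0=0$ (Applebaum, 2009). Its Gaussian variance is $\sigma(\{0\})$ and its jump measure is $t^{-2}d\sigma(t)$ on $t\neq0$. Let $\gamma$ be the mass of $\sigma$. Both $M_s=S_s-bs$ and $M_s^2-\gamma s$ are martingales.

For $0<\tau\le1$ put $\theta=\tau\wedge\inf\{s:|S_s|\ge\eta\}$. Right continuity, the bound on the jumps and optional stopping give

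$$\mathbb E\theta>0,\qquad|S_\theta|\le2\eta,\qquad\mathbb EM_\theta=0,\qquad\mathbb EM_\theta^2=\gamma\,\mathbb E\theta.$$

Let $|r|\le R_0$ and $|c|\le1$. Before time $\theta$, the process $r+cs+S_s$ stays in $[-R_0-2,R_0+2]$. On this interval $\mathcal L\psi_\delta+c\psi_\delta'\le C$ for $\delta\le1$. Applying Dynkin's formula to $\psi_\delta$ and letting $\delta\to0$, we obtain

$$\mathbb E\,\psi(r+c\theta+S_\theta)\le\psi(r)+C\,\mathbb E\theta.\tag{4}$$

Now fix $g\in\mathcal H$ with $\|g\|_\infty\le1$, and put

$$h=\theta g+S_\theta\mathbf 1=\theta(g+b\mathbf 1)+M_\theta\mathbf 1.$$

For small $\tau$ we have $\|h\|\le\eta_0$ almost surely. Integrate (4) against $\rho$, with $r=f(x)-y$ and $c=g(x)$. This gives

$$0\le\mathbb EJ_\rho[f+h]-J_\rho[f]\le\Big(C+2\lambda\langle f,g+b\mathbf 1\rangle+2\lambda\tau\|g+b\mathbf 1\|^2+2\lambda\gamma\|\mathbf 1\|^2\Big)\mathbb E\theta.$$

Divide by $\mathbb E\theta$, let $\tau\to0$, and replace $g$ by $-g$. We find

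$$\|f\|_*\le\frac C{2\lambda}+b\langle f,\mathbf 1\rangle+\gamma\|\mathbf 1\|^2<\infty.\tag{5}$$

∎

### 6.2 Necessity

In this subsection $K$ is universal and $x_0$ is a fixed non-isolated point of $X$.

**Lemma 7** *Let $0<\varepsilon<1$. Let $\rho_0$ be a finitely supported measure of mass $1-\varepsilon$ on $(X\setminus\{x_0\})\times Y$, such that $\rho_0+\varepsilon\pi\in F_N$ for every $\pi\in\mathcal P$. If $m,m'$ are the laws of $Y$-valued random variables $\xi,\xi'$ with $|\xi-\xi'|\le h$, then*

$$\big|v(\rho_0+\varepsilon\,\delta_{x_0}\otimes m)-v(\rho_0+\varepsilon\,\delta_{x_0}\otimes m')\big|\le2\lambda Nh.$$

**Proof** Fix positive weights $p_1,\dots,p_n$ with sum one. Choose distinct points $x_1,\dots,x_n$, different from $x_0$ and from the inputs of $\rho_0$. For $y\in Y^n$ put

$$w(y)=v\Big(\rho_0+\varepsilon\sum_ip_i\delta_{(x_i,y_i)}\Big).$$

By linear independence there are $g_i\in\mathcal H$ with $g_i(x_i)=1$ that vanish at the other $x_j$ and at the inputs of $\rho_0$.

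Given $y$, take a minimizer $f$ with $\|f\|_*\le N$. It lies in the span of the kernel sections at the inputs, and its coefficient at $x_i$ is $\langle f,g_i\rangle$. So (3) gives $\sum_i|\langle f,g_i\rangle|\le N$.

If $y+d\in Y^n$, the function $f+\sum d_ig_i$ has the same residuals for the outputs $y+d$ as $f$ has for $y$. Therefore

$$w(y+d)-w(y)\le2\lambda N|d|_\infty+\lambda\Big(\sum_i\|g_i\|\Big)^2|d|_\infty^2.$$

Subdividing a segment into many equal parts removes the quadratic term. Hence $|w(y)-w(y')|\le2\lambda N|y-y'|_\infty$.

This bound does not depend on the points $x_i$. Letting them tend to $x_0$ and using Proposition 4 proves the lemma when $(\xi,\xi')$ takes finitely many values. The general case follows by approximating the joint law with finitely supported laws on $\{(y,y')\in Y^2:|y-y'|\le h\}$. ∎

Fix $R>0$ and $M>\psi(0)$. Put $T=\kappa\sqrt{M/\lambda}$ and take $Y=[-B,B]$ with $B\ge R+T+2$. The set

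$$\mathcal P_M=\{\rho\in\mathcal P:I_\rho[0]<M\}$$

is open and nonempty. For $\rho\in\mathcal P_M$, all minimizers satisfy $\|f\|_\infty\le T$.

**Lemma 8** *If $F_N\cap\mathcal P_M$ has nonempty interior, then (2) holds for some $\mathcal L$ and $C$.*

**Proof** Let $\mathcal U\subset F_N\cap\mathcal P_M$ be open and nonempty.

*Step 1: a distribution with quadratic growth.* Choose a finitely supported $\bar\rho\in\mathcal U$ whose distinct inputs $z_1,\dots,z_k$ differ from $x_0$, and whose outputs are interior to $Y$. Let $\bar\rho^a$ be obtained by adding $a_j$ to all outputs over $z_j$. There is $\varepsilon\in(0,1)$ such that $(1-\varepsilon)\bar\rho^a+\varepsilon\pi\in\mathcal U$ whenever $\pi\in\mathcal P$ and all $|a_j|<\varepsilon$.

For $|a_0|<\varepsilon$, let $\bar m$ be the law with density $\omega(\cdot-a_0)$. The risk of a prediction $w$ under $\bar m$ is $\psi_1(w-a_0)$. Put $\rho_0=(1-\varepsilon)\bar\rho^a$, and let $J_0$ be the functional of the distribution $\rho_0+\varepsilon\,\delta_{x_0}\otimes\bar m$.

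By Proposition 5, applied at $x_0,z_1,\dots,z_k$, we can fix $a_0,\dots,a_k$ so that, for some $f_0$ and $c>0$,

$$J_0[f]\ge J_0[f_0]+c\,(f(x_0)-w_0)^2\quad\text{for all }f,\qquad w_0=f_0(x_0).\tag{6}$$

Here $|w_0|\le T$. Put $\chi(t)=\psi_1(w_0+t-a_0)$ and $\beta=\chi'(0)$.

*Step 2: an inequality for laws of residuals.* Let $0<\delta\le1$, and let $m$ be a probability measure on $[-R,R]$ with $\int\psi_\delta'\,dm=\beta$. Define

$$Q(m)=\max\Big\{0,\ \max_{|t|\le1}\Big(-\int D_t\psi_\delta\,dm\Big)\Big\}.$$

We claim that, with constants $A$ and $C_1$ independent of $\delta$ and $m$,

$$\int|\psi_\delta'|\,dm\le A\,(Q(m)+C_1).\tag{7}$$

For $0\le h\le1$ let $m_h$ be the law of

$$w_0-r+h\operatorname{sgn}\psi_\delta'(r)+\delta\xi,$$

where $r$ has law $m$ and $\xi$ is independent of $r$ with density $\omega$. This law is supported in $Y$. The risk of the prediction $w_0+t$ under $m_h$ is

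$$W_h(t)=\int\psi_\delta\big(r+t-h\operatorname{sgn}\psi_\delta'(r)\big)\,dm(r).$$

For $|t|\le1$ we have $W_0(t)-W_0(0)-\beta t\ge-Q(m)t^2$. For $|t|\ge1$ the same expression is at least $-(\max_{[-R-1,R+1]}\psi+|\beta|)t^2$, because $\psi\ge0$. Since $\chi$ is smooth and $\chi'(0)=\beta$, there is $C_1\ge1$, independent of $\delta$ and $m$, such that

$$(W_0-\chi)(t)-(W_0-\chi)(0)\ge-(Q(m)+C_1)t^2\qquad(|t|\le2T).\tag{8}$$

Put $s=\min(\varepsilon,c)/(Q(m)+C_1)$ and

$$\rho^h=\rho_0+\delta_{x_0}\otimes\big((\varepsilon-s)\bar m+s\,m_h\big)\in\mathcal U.$$

Its functional is

$$J_{\rho^h}[f]=J_0[f]+s\,(W_h-\chi)(f(x_0)-w_0).$$

Every minimizer of $J_{\rho^0}$ has $|f(x_0)-w_0|\le2T$. So (6) and (8) show that $f_0$ minimizes $J_{\rho^0}$. Using $f_0$ as a competitor for $\rho^h$, and then Lemma 7, we get

$$s\,(W_0(0)-W_h(0))\le v(\rho^0)-v(\rho^h)\le2\lambda Nh.$$

Dividing by $h$ and letting $h\to0$ proves (7), with $A=2\lambda N/\min(\varepsilon,c)$.

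*Step 3: duality.* For $b\in\mathbb R$ and a nonnegative measure $\sigma$ on $[-1,1]$ of mass at most $A$, put

$$\Phi_{b,\sigma}=|\psi_\delta'|+b(\psi_\delta'-\beta)+\int D_t\psi_\delta\,d\sigma(t).$$

For every probability measure $m$ on $[-R,R]$,

$$\inf_{b,\sigma}\int\Phi_{b,\sigma}\,dm\le AC_1.$$

Indeed, the infimum is $-\infty$ if $\int\psi_\delta'\,dm\ne\beta$. Otherwise it equals $\int|\psi_\delta'|\,dm-AQ(m)$, and (7) applies.

The integral is affine and continuous separately in $m$ and in $(b,\sigma)$, and $m$ ranges over a compact convex set. By the minimax theorem (Sion, 1958), the supremum over $m$ and the infimum over $(b,\sigma)$ can be exchanged. Hence there are $b_\delta$ and $\sigma_\delta$ with

$$|\psi_\delta'|+b_\delta(\psi_\delta'-\beta)+\int D_t\psi_\delta\,d\sigma_\delta(t)\le AC_1+1\quad\text{on }[-R,R].\tag{9}$$

*Step 4: the limit.* Along a sequence $\delta\to0$ we have $\sigma_\delta\to\sigma$ weakly and $b_\delta\to b\in[-\infty,\infty]$. For a test function $\zeta$, the quantity $\int\zeta D_t\psi_\delta\,dr=\int\psi_\delta D_{-t}\zeta\,dr$ is continuous in $t\in[-1,1]$ and converges uniformly in $t$.

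If $b$ is finite, (9) therefore gives (2) with $C=AC_1+1+b\beta$.

If $b=+\infty$, dividing (9) by $b_\delta$ gives $\psi'\le\beta$ weakly on $(-R,R)$. Then (2) holds with $\mathcal Lu=u'$ and $C=2|\beta|$. If $b=-\infty$, we get $\psi'\ge\beta$ and take $\mathcal Lu=-u'$. ∎

**Theorem 9** *Let $K$ be universal, and suppose that for some $R$ no pair $(\mathcal L,C)$ satisfies (2). Choose $M$ and $Y$ as above. For all $\rho$ in a dense $G_\delta$ subset of $\mathcal P_M$, the minimizer of $J_\rho$ is unique and not representable.*

**Proof** By Proposition 4 and Lemma 8, each $F_N$ is closed and nowhere dense in $\mathcal P_M$. By Proposition 5, an arbitrarily small shift of the outputs of a finitely supported distribution makes its minimizer unique. So the closed sets $E_N$ are also nowhere dense. Baire's theorem applies to the complement of $\bigcup_N(E_N\cup F_N)$. ∎

**Proof of Theorem 1** Minimizers exist, so (a) implies (b). Theorem 9 shows that (b) implies (c), and Lemma 6 shows that (c) implies (a). ∎

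### 6.3 The threshold 1/2

**Lemma 10** *Let $\psi$ be even and nondecreasing on $[0,\infty)$, and suppose that (2) holds. For $0<a<R$ we have $\psi'\in L^2(0,a)$ and*

$$\int_0^a\psi'^2\,dr\le C(\psi(a)-\psi(0)),\qquad\psi(a)-\psi(0)\le Ca.$$

**Proof** By Remark 3 we take $b=0$ and $\sigma$ symmetric. Let $u=\psi_\delta$ with $\delta<R-a$. This function is even, and for $r\ge0$

$$u'(r)=\int_0^\infty[\omega_\delta(r-s)-\omega_\delta(r+s)]\,d\psi(s)\ge0.$$

Put $\tilde u(r)=u(\min(r_+,a))$. Then $\tilde u\le u$ everywhere, with equality on $[0,a]$. Hence for $t>0$

$$\int_0^au'\,\Delta_tu\,dr\ge\int_{\mathbb R}\tilde u'\,\Delta_t\tilde u\,dr=\int_0^t\!\!\int_{\mathbb R}\tilde u'(r)\,[\tilde u'(r+s)-\tilde u'(r-s)]\,dr\,ds=0.$$

Since $D_tu+D_{-t}u=t^{-2}\Delta_tu$, we obtain $\int_0^au'(D_tu+D_{-t}u)\,dr\ge0$. By continuity this also holds at $t=0$. Thus $\int_0^au'\,\mathcal Lu\,dr\ge0$.

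Multiply $\mathcal Lu+u'\le C$ by $u'$ and integrate over $[0,a]$. This gives $\int_0^au'^2\,dr\le C(u(a)-u(0))$. The first claim follows as $\delta\to0$, and the second follows from it by the Cauchy–Schwarz inequality. ∎

The next lemma rests on the classical computation of the half Laplacian of a power. The special role of the exponent $1/2$ for this operator is well known; see Getoor (1961).

**Lemma 11** *Let $1/2<q<1$ and $p(d)=d_+^q$. For $\epsilon\ge0$ put*

$$\Lambda_\epsilon(d)=\int_\epsilon^\infty\Delta_sp(d)\,\frac{ds}{s^2}.$$

*Then $\Lambda_\epsilon\ge0$, and $\Lambda_\epsilon\to\Lambda_0$ pointwise as $\epsilon\to0$. Moreover $\Lambda_0(0)=+\infty$, and $\Lambda_0(d)\ge c_q|d|^{q-1}$ for some $c_q>0$.*

**Proof** For $d\le0$ we have $\Delta_sp(d)=(s-|d|)_+^q$, and the claims follow by scaling and monotone convergence.

For $d>0$ the integral converges absolutely and $\Lambda_0(d)=d^{q-1}\Lambda_0(1)$. Integration by parts and Euler's integral give

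$$\Lambda_0(1)=q\int_0^\infty\big[(1+s)^{q-1}-(1-s)^{q-1}1_{\{s<1\}}\big]\frac{ds}s=q\ \mathrm{p.v.}\!\int_0^\infty\frac{u^{q-1}}{u-1}\,du=-\pi q\cot(\pi q).$$

This is positive because $1/2<q<1$.

The function $s\mapsto\Delta_sp(d)$ is negative on $(0,d]$ by concavity, and it increases to infinity on $[d,\infty)$. So it changes sign once, at some $s_*$. If $\epsilon\le s_*$, then $\Lambda_\epsilon(d)\ge\Lambda_0(d)>0$. If $\epsilon>s_*$, the integrand is positive. ∎

**Proof of Theorem 2** For $q\le1/2$ we have $\phi_q'\notin L^2(0,1)$. For $q<1$ the bound $a^q\le Ca$ fails as $a\to0$. So item 2 follows from Lemma 10 and Theorem 9.

For item 1, let $f$ be a local minimizer and write $r=f(x)-y$. By universality $\mathcal H$ contains a strictly positive function $e$. Adding the two inequalities $J_\rho[f\pm te]\ge J_\rho[f]$ gives, for small $t>0$,

$$\int\Delta_{te(x)}\phi_q(r)\,d\rho\ge-2\lambda\|e\|^2t^2.\tag{10}$$

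First let $1/2<q<1$. Since $(1-r^2)_+^q=p(1-r)p(1+r)$, we can write

$$\phi_q(r)=\varphi(r)-2^q\,[p(1-r)+p(1+r)].$$

The function $\varphi$ is smooth away from $\pm1$. Near $\pm1$ it is a smooth function plus a smooth multiple of $(1\mp r)_+^{1+q}$. So $\varphi'$ is locally $q$-Hölder, and $\Delta_s\varphi=O(s^{1+q})$ on bounded sets. Then (10) yields, for small $t$,

$$G(t):=\sum_\pm\int\Delta_{te(x)}p(1\pm r)\,d\rho\le C_2t^{1+q}.$$

Also $|\Delta_sp|\le2s^q$, so $|G(t)|\le C_3t^q$ for all $t>0$. By Fubini's theorem,

$$\sum_\pm\int e(x)\,\Lambda_{\epsilon e(x)}(1\pm r)\,d\rho=\int_\epsilon^\infty G(t)\frac{dt}{t^2}\le C_4,$$

with $C_4$ independent of $\epsilon>0$. Lemma 11 and Fatou's lemma show that $|r|\ne1$ almost everywhere and that

$$\int\big(|1-r|^{q-1}+|1+r|^{q-1}\big)\,d\rho<\infty.\tag{11}$$

Considering the cases $|t|\le|d|/2$ and $|t|>|d|/2$ separately, we see that

$$|p(d+t)-p(d)|\le2|t|\,|d|^{q-1}\qquad(d\ne0).\tag{12}$$

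By (11) and (12), $\alpha$ is integrable and $I_\rho[f+tg]$ can be differentiated at $t=0$ under the integral sign. Thus

$$\int\alpha(x,y)g(x)\,d\rho+2\lambda\langle f,g\rangle=0\qquad\text{for all }g\in\mathcal H,$$

which is (1).

For $q>1$ the loss is continuously differentiable, and the last step applies directly. For $q=1$ we have $\Delta_s\phi_1\le2s^2$ everywhere, and $\Delta_s\phi_1(\pm1)=s^2-2s$ for small $s>0$. So (10) forces $|r|\ne1$ almost everywhere. Since $\phi_1$ is Lipschitz, dominated convergence again gives (1). ∎

## 7. Comments

**Finite samples.** Under the assumptions of Theorem 1, condition (c) also governs the empirical problem. If it holds, the bound (5) is uniform over the minimizers of all distributions on a fixed $X\times Y$, since a global minimizer allows $\eta=1$. By (3), the $\ell^1$ norm of the coefficients at the distinct inputs is then bounded independently of the sample and its size.

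If (c) fails, draw independent samples from a distribution given by Theorem 9. Almost surely the empirical measures converge to it, so they eventually leave each closed set $F_N$. The $\ell^1$ norm of the coefficients of every empirical minimizer then tends to infinity, although $\lambda$ is fixed.

**The class is not closed under sums.** Let $1/2<q<1$. The loss $|r|$ satisfies (c), and so does $\phi_q$ by Theorems 1 and 2. Their sum $\psi$ does not.

Suppose it did, with $R=2$, $b=0$ and $\sigma$ symmetric on $[-1/4,1/4]$. Near the origin $\mathcal L\phi_q$ is bounded, so

$$\mathcal L|r|=\sigma(\{0\})\delta_0+\int_{t\ne0}(|t|-|r|)_+\,t^{-2}\,d\sigma(t)$$

is bounded above there. This forces $\sigma(\{0\})=0$ and $\int|t|^{-1}d\sigma<\infty$. For $0<d<1/2$, Hölder continuity and (12) give $|\Delta_t\psi(1-d)|\le C'\min(|t|^q,|t|d^{q-1})$. Dominated convergence yields $\mathcal L\psi(1-d)=o(d^{q-1})$ as $d\to0$. But $\psi'(1-d)$ is of order $d^{q-1}$, which contradicts (2).

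**Some assumption on the kernel is needed.** The losses that satisfy (b) for *every* continuous kernel are exactly the locally Lipschitz ones. Such losses satisfy (a), as one sees by comparing $f$ with $f+tg$.

Conversely, take $K(x,s)=\min(x,s)$ on $[0,1]$ and $x_0=0$. Identity (3) holds at nonzero points, which is all that the proof of Lemma 7 uses of universality. If (b) holds, some $F_N$ has interior by Baire's theorem, so the lemma applies for some $\rho_0$ and $\varepsilon$. All functions in $\mathcal H$ vanish at $0$. Hence $v(\rho_0+\varepsilon\delta_{(0,y)})$ equals a constant plus $\varepsilon\psi(-y)$, and $\psi$ is Lipschitz on $[-B,B]$ for every $B$.

In particular, the representer theorem for $\phi_{3/4}$ is true for the kernel $1+\min(x,s)$ and false for $\min(x,s)$.

**What is left open.** For universal kernels without constants we have proved that (c) is necessary and have settled the family $\phi_q$. We do not know whether (c) is sufficient for such kernels in general. Theorem 1 does not assert that $\mu$ is absolutely continuous with respect to the marginal of $\rho$. We have not treated classification losses of the form $V(yf(x))$.
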